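# Counting and averaging competing solutions in Gaussian CDMA detection at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fragmentation of the solution space is quantified for Code Division Multiple Access (CDMA) detection with $K$ binary users, Gaussian spreading codes, any fixed load, and a signal-to-noise ratio $\gamma$ between a large constant and $\ln^2K$. A solution is a mode of the posterior, with respect to single bit flips, that lies within a small linear distance of the transmitted word. The solutions are governed by one parameter $\Lambda$, of order $K\gamma e^{-\gamma}$. If $\Lambda\to0$, a typical instance has exactly one solution. If $\Lambda\to\infty$, it has $e^{\Theta(\Lambda)}$ solutions, forming a set of diameter $\Theta(\Lambda)$. For loads below the noiseless message passing threshold, a weighted average over the solutions of $e^{O(\Lambda+1)}$ randomly perturbed replicas samples the posterior. This holds for every assumed noise level up to the true one, and to any fixed accuracy once $\gamma$ is large enough.

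---

Inference in a densely connected graphical model means estimating many variables, each weakly coupled to all the others. Message passing treats such problems by following one self-consistent configuration of local fields. It works well when the data support a single solution, and its failures are often blamed on the presence of many.

Signal detection in CDMA is the standard example. Optimal detection is NP-hard in the worst case [1], its typical performance was computed by the replica method [2], and Kabashima turned belief propagation into an efficient detector [3]. That detector stops converging when it assumes too little noise. Neirotti and Saad [4] attributed this to a fragmented solution space. By analogy with survey propagation [5], they proposed averaging over the solutions carried by many replicas of the system, and related algorithms have since been derived for other dense models [6]. Two questions remain: how many competing solutions does a typical instance have, and does some average over them return the posterior?

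A separate line of work counts local minima in spin glasses. Their mean number in the Sherrington–Kirkpatrick model is classical [7] and was obtained rigorously in zero field in [8], where second moment methods also give results for typical samples [9]. The strong random fields of a detection problem obstruct a direct second moment calculation. For Gaussian channel matrices, Hassibi et al. [10] observed that large systems seem always to have non-global local minima, and left this unproved. More recently, Papailiopoulos [11] showed for square systems that bit flipping from a linear estimate recovers the transmitted word at signal-to-noise ratio $2\ln K$, the threshold for error-free detection.

In this article we address both questions for Gaussian codes, far below that threshold and down to a large constant signal-to-noise ratio. We locate the onset of fragmentation near the transmitted word and find the logarithm of the typical number of solutions up to a constant factor. The analysis then yields an algorithm that averages over solutions, for loads at which noiseless message passing succeeds.

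The received signal is
$$y=Sb+\sigma_0n .$$
The word $b$ is uniform on $\{\pm1\}^K$, the spreading codes $s_1,\dots,s_K\sim\mathcal N(0,I_N/N)$ are the columns of $S$, and $n\sim\mathcal N(0,I_N)$. All are independent. We let $K\to\infty$ with $K/N\to\beta\in(0,\infty)$. The ratio $\gamma=\sigma_0^{-2}$ may depend on $K$, and "w.h.p." means with probability tending to one.

A receiver that assumes noise variance $\sigma^2$ uses the posterior $P_\sigma(x)\propto e^{-H(x)/\sigma^2}$, with energy and local fields
$$H(x)=\tfrac12\|y-Sx\|^2,\qquad h_k(x)=s_k^{\sf T}\Big(y-\sum_{l\ne k}s_lx_l\Big).$$
Whatever $\sigma$ is, $x$ is a mode of $P_\sigma$ exactly when $x_kh_k(x)\ge0$ for all $k$. Let $\mathcal B$ be the Hamming ball of radius $\alpha K$ around $b$, where $\alpha$ is a small constant. A *solution* is a mode in $\mathcal B$. The ball carries almost all of the posterior and contains the maximum likelihood word $x^*=\arg\min H$ (Lemma 1). Define
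$$\rho=\sqrt{\frac{\gamma}{2\pi}}\,e^{-\gamma/2},\qquad \Lambda=\frac{K^2\rho^2}{N}\simeq\frac{\beta}{2\pi}K\gamma e^{-\gamma}.$$

**Theorem 1.** *For every $\beta>0$ there are positive constants $\alpha,\gamma_0,c,C$ such that the following holds when $\gamma_0\le\gamma\le\ln^2K$.*

*(a) If $\Lambda\to0$, then w.h.p. $x^*$ is the only solution.*

*(b) If $\Lambda\to\infty$, then w.h.p. the number of solutions lies between $e^{c\Lambda}$ and $e^{C\Lambda}$, and the largest Hamming distance between two solutions lies between $c\Lambda$ and $C\Lambda$.*

Fragmentation therefore sets in at $\gamma=\ln K+\ln\ln K+O(1)$. At every fixed $\gamma\ge\gamma_0$ the number of solutions is exponential in $K$.

The scale $\Lambda$ can be understood qualitatively. The density of a local field at zero is about $\rho$. Flipping $d$ bits moves the other fields by about $\sqrt{d/N}$, which destabilizes about $K\rho\sqrt{d/N}$ bits. The process sustains itself up to $d\approx\Lambda$.

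In the proofs, $c$ and $C$ denote positive constants that depend only on $\beta$. They do not change when $\gamma_0$ is increased. We take $\gamma_0$ large, and then $K$ large. For a set $D$ of users, $x^D$ is $x$ with the bits in $D$ flipped, $x_D$ is $x$ with the entries outside $D$ set to zero, and $S_D$ consists of the columns in $D$.

The algorithm will add random fields $\zeta_k$, so we allow for them from the start. Either $\zeta=0$, as in Theorem 1, or the $\zeta_k$ are independent with the logistic distribution function
$$\phi(h)=\big(1+e^{-2h/\sigma^2}\big)^{-1},\qquad 0<\sigma\le\sigma_0. \tag{1}$$
For $\zeta=0$, let $\phi$ be the unit step. In both cases $\phi(h)+\phi(-h)=1$ for $h\neq0$, and $\phi(h)\le\min(1,e^{2\gamma h})$.

Put $H_\zeta(x)=H(x)-\zeta^{\sf T}x$, and define the margins and the interaction within a set by
$$u_k(x)=x_k\big(h_k(x)+\zeta_k\big),\qquad J_x(D)=\sum_{k\ne l\in D}x_kx_l\,s_k^{\sf T}s_l ,$$
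where the sum is over ordered pairs. Expanding the square gives
$$H_\zeta(x^D)-H_\zeta(x)=2\sum_{k\in D}u_k(x)+2J_x(D). \tag{2}$$

It is convenient to allow a small tolerance. Set
$$\theta=\sqrt{(\Lambda+1)/N},\qquad v_k(x)=u_k(x)+\theta,\qquad v_x(D)=\sum_{k\in D}v_k(x).$$
Call $x$ *nearly stable* if $v_k(x)\ge0$ for all $k$. Let $\mathcal S$ be the set of nearly stable words within distance $j_0=\lceil K/\gamma^4\rceil$ of $b$. Since $\sum_Du_k(x^D)=-\sum_Du_k(x)-2J_x(D)$,
$$x^D\in\mathcal S\quad\Longrightarrow\quad v_x(D)\le-2J_x(D)+2\theta|D|. \tag{3}$$

**Lemma 1.** *For small $\alpha$ there is an event $\mathcal G$, determined by $(S,b,n)$ and holding w.h.p., on which the following are true.*

*(i) Every $\|s_k\|^2$ lies in $1\pm N^{-1/4}$. If $z$ has at most $\alpha K$ nonzero entries, then $\|Sz\|^2=(1\pm\frac1{10})\|z\|^2$. If it has at most $4j_0$, then $\|Sz\|^2=(1\pm\frac1{10\gamma})\|z\|^2$.*

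*(ii) $\|n\|^2=N(1\pm N^{-1/4})$, and $\|S_F^{\sf T}n\|^2\le C|F|\ln(eK/|F|)$ for all nonempty $F$.*

*(iii) $x^*\in\mathcal B$, and $P_\sigma(\mathcal B^c)\le e^{-K}$ for all $\sigma\le\sigma_0$.*

*(iv) Every $x$ within distance $j_0$ of $b$ has $\gamma\|y-Sx\|^2=N(1+\xi)$ with $|\xi|\le1/(2\gamma)$.*

*(v) The mean over $\zeta$ of the number of nearly stable words in $\mathcal B\setminus\mathcal S$ is at most $e^{-j_0}$. With probability at least $1-e^{-j_0}$ over $\zeta$, there are no such words, and no path of single flips that decreases $H_\zeta$ and starts within $\alpha K/3$ of $b$ leaves $\mathcal B$.*

*Proof.* Parts (i) and (ii) follow from Gaussian tail bounds and a union bound over supports. In particular, the restricted isometry constant at sparsity $j$ is w.h.p. at most $C\sqrt{j\ln(eK/j)/N}$ when this quantity is small [12].

For a word $x$ at distance $j$ from $b$, Gaussian integration gives $\mathbb E\,e^{-\gamma(H(x)-H(b))/2}=(1+\gamma j/N)^{-N/2}$. The sum over $x\notin\mathcal B$ therefore has mean at most $e^{-2K}$, and w.h.p. it is at most $e^{-K}$. All the energy differences in it are then positive, and (iii) follows.

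Now write $x=b^A$ and $j=|A|\le\alpha K$. Then
$$H(x)-H(b)=2\sigma_0n^{\sf T}Sb_A+2\|Sb_A\|^2, \tag{4}$$
and (ii) gives $|\sigma_0n^{\sf T}Sb_A|\le\max(j,j_0)/10$. For $j\le j_0$ we get $|H(x)-H(b)|\le3j_0$, which implies (iv).

Call $A$ bad if $j\ge j_0$ and $\sum_A|\zeta_k|>j/10$. As $\mathbb Ee^{\gamma|\zeta_k|}\le3$, the mean number of bad sets is at most $\sum_{j\ge j_0}(3e\gamma^4e^{-\gamma/10})^j\le e^{-j_0}$. If $j\ge j_0$ and $A$ is not bad, then
$$\sum_Au_k(x)=\sum_A\|s_k\|^2-2\|Sb_A\|^2-\sigma_0n^{\sf T}Sb_A-\zeta^{\sf T}b_A\le-j/2,$$
so $x$ is not nearly stable. If no set is bad, $H_\zeta(x)-H_\zeta(b)$ lies in $[1.4j,2.6j]$ for $j\ge j_0$, and has modulus at most $3j_0$ for $j\le j_0$. This confines decreasing paths as claimed. ∎

**Lemma 2.** *Let $\nu_1,\dots,\nu_d$ be independent and uniform on centered spheres in $\mathbb R^{N-1}$, with $\|\nu_k\|^2\le2$. If $|\lambda|d\le N/20$, then*
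$$\mathbb E\exp\Big(\lambda\sum_{k\ne l}\nu_k^{\sf T}\nu_l\Big)\le e^{40\lambda^2d^2/N}.$$

*Proof.* Let $Y_i$ be the sum restricted to $k,l\le i$, and let $V_i=\sum_{k\le i}\nu_k$, so that $\|V_i\|^2\le Y_i+2d$. A uniform vector satisfies $\mathbb Ee^{a^{\sf T}\nu}\le e^{\|a\|^2\|\nu\|^2/(2N-2)}$. Hence
$$\mathbb E\big[e^{\lambda Y_i}\,\big|\,\nu_1,\dots,\nu_{i-1}\big]\le\exp\big((\lambda+5\lambda^2/N)Y_{i-1}+10\lambda^2d/N\big).$$
Iterate this $d$ times. The coefficient of $Y$ never exceeds $2|\lambda|$ in modulus. ∎

All our upper bounds come from the next estimate. Its proof exchanges a candidate word with the transmitted one, in the manner of Nishimori's gauge argument [13].

**Lemma 3.** *If $0<T\le1/(2\gamma)$, $d\ge0$ and $|\lambda|d\le N/\gamma$, then*
$$\mathbb E\,1_{\mathcal G}\sum_{x\in\mathcal S}\sum_{|D|=d}e^{-v_x(D)/T+\lambda J_x(D)}\le Ce^{C\Lambda}\,\frac{(CK\rho T)^d}{d!}\,e^{C\lambda^2d^2/N}.$$

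*Proof.* Given $S$, the density of $(b,y)$ is proportional to $e^{-\gamma H(b)}$. So for each fixed set $A$ and each $\Phi\ge0$,
$$\mathbb E\,\Phi(b^A,S,y,\zeta)=\mathbb E\,\Phi(b,S,y,\zeta)\,e^{-\gamma(H(b^A)-H(b))}. \tag{5}$$
Write $x=b^A$. Of the event $\mathcal G$, keep only the bounds on the norms $a_k=\|s_k\|$ and the bound (iv) for $x$. Apply (5), and absorb signs into $s_k$ and $\zeta_k$ so that $b=(1,\dots,1)$.

The residual is now $r=\sigma_0n$, and $h_k=a_k^2+s_k^{\sf T}r$, $v_k=h_k+\zeta_k+\theta$. We must bound the mean of
$$\prod_k1\{v_k\ge0\}\sum_{|A|\le j_0}\sum_{|D|=d}\exp\Big(-2\gamma\sum_Ah_k-2\gamma J(A)-\frac{v(D)}T+\lambda J(D)\Big)$$
on the event that $a_k^2=1\pm N^{-1/4}$ for all $k$ and $|\xi|\le1/(2\gamma)$, where $\xi=\|n\|^2/N-1$. Condition on $r$ and the $a_k$.

*Removing the interactions.* Write $s_k=t_kr/\|r\|+\nu_k$ with $\nu_k\perp r$. Then $t_k=(h_k-a_k^2)/\|r\|$, so $t_k^2\le C\gamma(1+h_k^2)/N$. The longitudinal parts of $J$ satisfy
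$$-\sum_{k\ne l\in A}t_kt_l\le\sum_At_k^2,\qquad\Big|\sum_{k\ne l\in D}t_kt_l\Big|\le d\sum_Dt_k^2 .$$
They contribute at most $e^{C\gamma^2(1+h_k^2)/N}$ for each $k\in A$, and $e^{C(1+h_k^2)}$ for each $k\in D$.

Given the $t_k$, the $\nu_k$ are independent and uniform on spheres. By Lemma 2 and the Cauchy–Schwarz inequality, the transverse parts contribute at most $e^{C\gamma^2|A|^2/N}e^{C\lambda^2d^2/N}$.

Put $\bar j=C_1K\rho/\gamma$, with $C_1$ a large constant. Since $\gamma^2j_0/N$ is small, treating $|A|\le\bar j$ and $\bar j<|A|\le j_0$ separately gives
$$e^{C\gamma^2|A|^2/N}\le e^{CC_1^2\Lambda}+e^{-\bar j/2}e^{|A|}. \tag{6}$$
Both terms are multiples of $e^{\mu|A|}$, with $\mu\in\{0,1\}$. Once the restriction $|A|\le j_0$ is dropped, the sum over $A$ factorizes over users.

*The law of one field.* The density of $h_k$ is proportional to $\big(1-(h-a_k^2)^2/(a_k\|r\|)^2\big)_+^{(N-3)/2}$. It is at most $(1+C/N)g(h)$, where $g$ is the Gaussian density with mean $a_k^2$ and variance $a_k^2/\kappa$, and $\kappa=(N-3)/\|r\|^2$. Replacing all $K$ densities by $g$ costs a constant factor. We have $|\kappa-\gamma|\le2\gamma(|\xi|+3/N)\le2$ and
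$$g(h)=g(0)\,e^{\kappa h-\kappa h^2/(2a_k^2)},\qquad g(0)\le C\rho. \tag{7}$$
Summing over whether $k$ belongs to $A$ produces the weight
$$\bar g(h)=g(h)\big[1+e^{\mu-2\gamma h+C\gamma^2(1+h^2)/N}\big]\le C\rho\,e^{(\gamma+2)|h|-\gamma h^2/5}.$$

*Users in $D$.* Since $\mathbb Ee^{(\gamma+2)|\zeta_k|}\le C$ and $\gamma\theta\le1$, each of these contributes at most
$$C\rho\int_0^\infty e^{(\gamma+2)v-v/T}\,dv\le C\rho T .$$

*Users outside $D$.* Each contributes $z_\mu=\int\bar g(h)\phi(h+\theta)\,dh$. The same exponential moment shows that setting $\theta=0$ changes this by at most $C\rho\theta$. Because $g(h)e^{-2\kappa h}=g(-h)$,
$$\int g(h)\phi(h)\big(1+e^{-2\kappa h}\big)\,dh=1 .$$
The remaining difference is
$$\int g(h)\phi(h)e^{-2\kappa h}\Big[e^{\mu+2(\kappa-\gamma)h+C\gamma^2(1+h^2)/N}-1\Big]dh,$$
and the factor before the bracket is at most $C\rho\,e^{-(\gamma-2)|h|-\gamma h^2/4}$. Therefore
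$$z_0\le1+C\rho(|\xi|+\theta),\qquad z_1\le1+C\rho/\gamma .$$

For $\mu=1$, the product over users is at most $e^{CK\rho/\gamma}$, which the factor $e^{-\bar j/2}$ in (6) cancels if $C_1$ is large. For $\mu=0$ it is at most $e^{CK\rho(|\xi|+\theta)}$. Here $K\rho\theta\le\Lambda+1$, and $\mathbb P(|\xi|>s)\le2e^{-Ns^2/8}$ for $s\le1$, so its mean on our event is at most $Ce^{C\Lambda}$. Finally, there are at most $K^d/d!$ sets $D$. ∎

For $1\le d\le2j_0$, take $T=\sqrt{\max(d,\Lambda+1)/N}\ge\theta$. By (3), the indicator of $x^D\in\mathcal S$ is at most $\exp(-v_x(D)/T-2J_x(D)/T+2d)$. Lemma 3 then gives
$$\mathbb E\,1_{\mathcal G}\,|\mathcal S|(|\mathcal S|-1)\le Ce^{C\Lambda}\sum_{d\ge1}\frac{\big(C\sqrt{\Lambda\max(d,\Lambda+1)}\big)^d}{d!}\le C\sqrt\Lambda\,e^{C\Lambda}. \tag{8}$$
On $\mathcal G$, with $\zeta=0$, all solutions belong to $\mathcal S$ and $x^*$ is one of them. So (8) proves Theorem 1(a).

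The next lemma describes the neighborhood of all nearly stable words at once.

**Lemma 4.** *Let $\Lambda+1\le L\le j_0$, $T_0=\sqrt{L/N}$ and $U=LT_0$. On $\mathcal G$, apart from an event of probability $Ce^{-L}$, every $x\in\mathcal S$ satisfies*
$$\sum_ke^{-v_k(x)/T}\le CLT/T_0\qquad\text{for }T_0\le T\le1/(4\gamma), \tag{9}$$
$$|J_x(D)|\le\tfrac14v_x(D)+CU\qquad\text{for }|D|\le3j_0, \tag{10}$$
$$|D|\le CL\ \text{ and }\ v_x(D)\le CU\qquad\text{whenever }x^D\in\mathcal S. \tag{11}$$
*In particular, $|\mathcal S|\le e^{CL}$.*

*Proof.* Note that $K\rho\le L/T_0$. Summing Lemma 3 over $d$ with $\lambda=0$ bounds the mean of $1_{\mathcal G}\sum_{x\in\mathcal S}\prod_k(1+e^{-v_k(x)/T})$ by $Ce^{CLT/T_0}$. Markov's inequality at $T=T_0,2T_0,4T_0,\dots$, together with monotonicity in $T$, gives (9).

For (10), use $T_d=\sqrt{\max(d,L)/N}$ and $\lambda=\pm4/T_d$. The probability that $\mathcal G$ holds and $4|J_x(D)|>v_x(D)+C_2U$ for some $x$ and $D$ is at most
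$$Ce^{C\Lambda}\sum_{d\le3j_0}\frac{(CK\rho T_d)^d}{d!}\,e^{-C_2U/T_d}.$$
For $d>C_3L$ with $C_3$ large, each term is at most $(C\sqrt{\Lambda/d})^d\le e^{-d}$. The other terms sum to at most $\exp(C\sqrt{C_3}L-C_2L/\sqrt{C_3})$. Choosing first $C_3$ and then $C_2$ gives (10).

If $x^D\in\mathcal S$, then (3) and (10) give $v_x(D)\le CU+4T_0|D|$. When $|D|\ge L$, the average of $v_k$ over $D$ is thus at most $CT_0$. Jensen's inequality and (9) at $T=T_0$ then give $|D|\le CL$, which proves (11).

The number of sets with $v_x(D)\le CU$ is at most $e^{CU/T_0}\prod_k(1+e^{-v_k(x)/T_0})\le e^{CL}$. ∎

Taking $L=\Lambda+1$ proves the upper bounds in Theorem 1(b).

The lower bounds require a different idea. We shift $y$ slightly, in a direction that depends on $x^*$, so that its density grows by a factor exponential in $\Lambda$. Such a map must be many-to-one. We then show that many of the optimal words of the preimages are solutions of a single instance.

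Until the proof of Theorem 1 is complete, $\zeta=0$ and $\Lambda\to\infty$. Fix a small constant $\delta$, chosen before $\gamma_0$; the constants $c,C$ in this argument do not depend on it. Put
$$\epsilon=\delta\sqrt{\Lambda/N},\qquad m=\lceil\delta^{3/2}\Lambda\rceil,\qquad B^*=\{k:\ u_k(x^*)\le4\epsilon\}.$$
Independent fields would place about $K\rho\epsilon=\delta\Lambda$ users in the *soft set* $B^*$. Optimality of $x^*$ forces far fewer. This is a form of the pseudogap of Palmer and Pond [14].

**Lemma 5.** *W.h.p. $|B^*|<m$.*

*Proof.* Fix a set $B$ of $m$ users. We bound $\mathbb P(\mathcal G,\,B\subset B^*)$. Split this event according to the set $A\subset B$ of users in $B$ on which $x^*$ differs from $b$, and apply (5). Afterwards $x^*$ agrees with $b=(1,\dots,1)$ on $B$, and the event carries the weight
$$\sum_{A\subset B}e^{-\gamma(H(b^A)-H(b))}. \tag{12}$$
Part (i) of Lemma 1, the bound (iv) for $x^*$, and the bound $j_0$ on the distance from $x^*$ to $b$ all survive the exchange.

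Outside $B$, the word $x^*$ is now the optimum of the system from which the users in $B$ have been removed. Hence $r=y-Sx^*$ and $\Delta=r-\sigma_0n$ are functions of $(S_{B^c},n)$, and $\|\Delta\|^2\le5j_0$. Condition on $(S_{B^c},n)$ and on the norms $a_k$. The margins $u_k=a_k^2+s_k^{\sf T}r$, $k\in B$, are independent. By (7), they all fall in $[0,4\epsilon]$ with probability at most $(C\rho\epsilon)^m$.

Condition on such margins and decompose $s_k$ into $t_k$ and $\nu_k$ as before. Then $-C\sqrt{\gamma/N}\le t_k<0$. Write $J^\perp$ for the transverse part of $J$. By (2), each term of (12) is at most
$$\exp\Big(2\gamma\sum_As_k^{\sf T}\Delta-2\gamma J^\perp(A)\Big).$$
The quantities $\gamma|t_k|\|\Delta\|$, $\gamma^2\|\Delta\|^2/N$ and $\gamma^2m/N$ are bounded. By Lemma 2 and the Cauchy–Schwarz inequality, the second moment of (12) over the $\nu_k$ is at most $C^m$.

Two further conditions hold on our event. By (i), the Gram matrix of the $\nu_k$ has its spectrum in $[0.9,1.1]$. By (2) and the optimality of $x^*$,
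$$J^\perp(D)\ge-4\epsilon|D|-C\gamma|D|^2/N\qquad\text{for all }D\subset B. \tag{13}$$
We show that these conditions are very unlikely to hold together.

Let $q=\lceil\delta^{-1/4}\rceil$. The first $q$ users start $q$ classes. Reveal the other $\nu_k$ one at a time. Place user $k$ in a class $D$ for which
$$\nu_k^{\sf T}\sum_{l\in D}\nu_l\le-\tfrac1{10}\sqrt{|D|/N},$$
and discard the user if there is no such class.

Suppose that the Gram condition holds for the vectors revealed so far. The $q$ inner products, each divided by its own $\sqrt{|D|/N}$, are within $o(1)$ in total variation of a centered Gaussian vector whose covariance has spectrum in $[0.9,1.1]$. The density of that vector is at most $(11/9)^{q/2}$ times that of $\mathcal N(0,1.1I_q)$. So the user is discarded with probability at most $(0.54\sqrt{11/9})^q+o(1)\le(2/3)^q$. Consequently, the Gram condition holds and at least $m/2$ users are discarded with probability at most $2^m(2/3)^{qm/2}$.

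If fewer are discarded, some class reaches the size $d=\lfloor m/(2q)\rfloor$. At that moment
$$J^\perp(D)\le-\tfrac15\sum_{i<d}\sqrt{i/N}\le-\frac{d^{3/2}}{10\sqrt N}.$$
This contradicts (13), because $\epsilon\sqrt{N/d}\le C\delta^{1/8}$ and $\gamma\sqrt{d/N}\le C\gamma\rho$ are both small.

Combining these estimates by Cauchy–Schwarz and summing over $B$,
$$\mathbb P(\mathcal G,\,|B^*|\ge m)\le\binom Km(C\rho\epsilon)^m(2/3)^{qm/4}\le\big(C\delta^{-1/2}(2/3)^{q/4}\big)^m\to0.\qquad∎$$

Let $p(y)$ be the density of $y$ given $(S,b)$. The shift is built by the iterated truncation of Candès and Tao [12].

**Lemma 6.** *W.h.p. there is a vector $w$, determined by $(S,b,x^*,B^*)$, such that*
$$s_k^{\sf T}w=0\ \ (k\in B^*),\qquad|s_k^{\sf T}w|\le2\ \ (\text{all }k),\qquad p(y+\epsilon w)\ge e^{c_1\delta\Lambda}p(y).$$
*The constant $c_1>0$ does not depend on $\delta$.*

*Proof.* Write $x^*=b^A$ and $j=|A|\le j_0$. We first show that w.h.p. $j\ge j_1=\lceil cK\rho/\gamma\rceil$.

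Given a typical $n$, the events $\sigma_0b_ks_k^{\sf T}n\le-1-2/\gamma$ are independent, and each has probability of order $\rho/\gamma$. Since $K\rho/\gamma\to\infty$, for small $c$ there are w.h.p. at least $2j_1$ users with $u_k(b)\le-1/\gamma$. If $j<j_1$, choose a set $F$ of $j_1$ of them outside $A$. Their margins at $x^*$ are nonnegative, so $2\|S_F^{\sf T}Sb_A\|\ge\sqrt{j_1}/\gamma$. This contradicts Lemma 1(i).

It follows that $m/j\le C\gamma\rho$ is small and that $\ln(eK/j)\le\gamma$. By Lemma 1(ii),
$$|\sigma_0n^{\sf T}Sz|\le C\sqrt j\,\|z\|\qquad\text{if $z$ has at most $2j$ nonzero entries.} \tag{14}$$

Let $G=S^{\sf T}S-I$ and $z^0=b_{A\setminus B^*}$. Given $z^i$, let $F_i$ be the union of $B^*$ with the $j$ coordinates where $|Gz^i|$ is largest, and put $z^{i+1}=-(Gz^i)_{F_i}$. By Lemmas 5 and 1(i), $\|z^i\|\le(10\gamma)^{-i}\sqrt j$, and the entries of $Gz^i$ outside $F_i$ are at most $(10\gamma)^{-i-1}$ in modulus. For $w=S\sum_{i\ge0}z^i$ we have
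$$S^{\sf T}w=z^0+\sum_{i\ge0}(Gz^i)_{F_i^c},$$
which gives the first two properties. Also $\|w\|^2\le2j$.

Since $H(x^*)\le H(b)$, Eq. (4) gives $\sigma_0n^{\sf T}Sb_A\le-0.9j$. With (14),
$$\sigma_0n^{\sf T}w\le-0.9j+C\sqrt{jm}+Cj/\gamma\le-j/2 .$$
The shift therefore raises $\ln p$ by at least $\gamma\epsilon j/2-\gamma\epsilon^2j\ge\gamma\epsilon j_1/4\ge c_1\delta\Lambda$. ∎

*Proof of the lower bounds in Theorem 1(b).* Use Lemma 4 with $L=\Lambda+1$. We first count small sets of small total margin. The value $T=U/m$ lies in the range of (9) when $\gamma_0$ is large. So, for $x\in\mathcal S$, the number of sets $B$ with $|B|\le m$ and $v_x(B)\le CU$ is at most
$$e^{CU/T}\sum_{i\le m}\frac{(CL^2/m)^i}{i!}\le\Big(\frac{CL}m\Big)^{2m}\le e^{c_1\delta\Lambda/4}. \tag{15}$$
The last step holds for small $\delta$, since $m\ln(CL/m)=O\big(\delta^{3/2}\ln(1/\delta)\Lambda\big)$.

Fix $(S,b)$. Let $\mathcal Y$ be the set of $y$ for which $\mathcal G$ and the conclusions of Lemmas 4–6 hold, but there are at most $e^{c_1\delta\Lambda/2}$ solutions. Define $\Psi(y)=y+\epsilon w$ on $\mathcal Y$. This map is a translation on each of finitely many pieces, labeled by $(x^*,B^*)$. By Lemma 6,
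$$\int_{\mathcal Y}p(y)\,dy\le e^{-c_1\delta\Lambda}\max_{\tilde y}|\Psi^{-1}(\tilde y)|. \tag{16}$$

Take two preimages $y,y'$ of one point, with labels $(x,B)$ and $(x',B')$. Then $y-y'=\epsilon(w'-w)$. The margins of $x'$ in the two instances therefore differ by at most $4\epsilon$.

*Preimages with the same soft set.* If $B=B'$, the margins of $x'$ on $B$ are identical in the two instances, because $s_k^{\sf T}w=s_k^{\sf T}w'=0$ there. Outside $B$, its margins for $y'$ exceed $4\epsilon$. Thus $x'$ is an exact solution for $y$. A preimage is determined by its label, so at most $e^{c_1\delta\Lambda/2}$ preimages share a soft set.

*The number of soft sets.* Keep one preimage $y$ fixed and evaluate all margins there. For any other preimage, $x'=x^D$ belongs to $\mathcal S$, since $4\epsilon\le\theta$. So $v_x(D)\le CU$ by (11). On $F=B'\setminus D$ we have $v_k(x')\le8\epsilon+\theta\le3T_0$. Using (10),
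$$v_x(F)=v_{x'}(F)-J_x(D\cup F)+J_x(D)+J_x(F)\le3mT_0+\tfrac12v_x(D)+\tfrac12v_x(F)+CU .$$
Hence $v_x(B')\le CU$. By (15), at most $e^{c_1\delta\Lambda/4}$ soft sets occur.

The right side of (16) is thus at most $e^{-c_1\delta\Lambda/4}$, which tends to zero. So w.h.p. there are more than $e^{c_1\delta\Lambda/2}$ solutions. By (11) and (15), they cannot all lie within distance $m$ of $x^*$. This completes the proof of Theorem 1. ∎

We turn to averaging over solutions. Under the logistic fields (1), a given word $x$ is a local minimum of $H_\zeta$ with probability
$$\Pi(x)=\prod_k\phi\big(x_kh_k(x)\big)=\prod_kP_\sigma\big(x_k\mid\{x_l\}_{l\ne k}\big),$$
which is Besag's pseudo-likelihood [15]. Hence, for every function $f$,
$$\sum_xf(x)\,e^{-H(x)/\sigma^2}=\mathbb E_\zeta\sum_{x\text{ a local minimum of }H_\zeta}f(x)\,\frac{e^{-H(x)/\sigma^2}}{\Pi(x)}. \tag{17}$$
Sampling by optimizing a randomly perturbed energy is the idea behind perturb-and-MAP [16], which uses global optima. To use (17), one must find all the relevant local minima and control the weights.

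Let $\mathrm{mmse}(a)=1-\mathbb E\tanh(a+\sqrt a\,Z)$, with $Z$ standard normal, and let $\beta_*=1/\sup_{a>0}a\,\mathrm{mmse}(a)$. Numerically, $\beta_*\approx2.08$. Put $e_0=1$ and $e_{t+1}=\mathrm{mmse}\big(1/(\beta e_t)\big)$. If $\beta<\beta_*$, then $e_t\to0$. The algorithm takes a budget $R$ and has four steps.

1. Starting from $\hat b^0=0$ and $r^0=y$, run a fixed number of message passing iterations [3, 17],
$$\hat b^{t+1}=\tanh\frac{\hat b^t+S^{\sf T}r^t}{\beta e_t},\qquad r^{t+1}=y-S\hat b^{t+1}+\frac{e_{t+1}}{e_t}\,r^t,$$
and take signs.
2. For each of $R^3$ replicas, draw $\zeta$ from (1). Starting from the word of Step 1, flip single bits of margin below $-N^{-1/2}$ until none is left, and call the result $x$. Abandon the replica after $K^2$ flips.
3. For each replica, inspect the first $R$ sets $D$ in increasing order of $\sum_D(u_k(x)+N^{-1/2})$. List the words $x^D$ that are local minima of $H_\zeta$.
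4. Output one entry from the combined lists, chosen with probability proportional to $e^{-H/\sigma^2}/\Pi$. If all lists are empty, output any word.

Ordering flips by reliability, as in Step 3, is a familiar device in soft decoding [18]. With a heap, the whole algorithm takes $K^{O(1)}R^4$ real operations. Let $Q$ be the law of its output given $(S,y)$.

**Theorem 2.** *Let $0<\beta<\beta_*$ and $\eta>0$. There are $\gamma_0$ and $C_\eta$, depending on $\beta$ and $\eta$, such that the following holds for $\gamma_0\le\gamma\le\ln^2K$, any assumed noise level $0<\sigma\le\sigma_0$, and any $R\ge e^{C_\eta(\Lambda+1)}$.*

*(a) With $\zeta=0$, Steps 1–3 list every solution with probability at least $1-\eta-o(1)$.*

*(b) $\mathbb E\|Q-P_\sigma\|_{\rm TV}\le\eta+o(1)$.*

*(c) If $\Lambda\to0$, one replica suffices: the expected total variation distance between $P_\sigma$ and the law of the word produced by Step 2 tends to zero.*

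*Proof.* For Gaussian $S$, noiseless data $y=Sb$ and fixed $t$, the state evolution theorem of Bayati and Montanari [17] states that $\|\hat b^t-b\|^2/K\to e_t$. They use an empirical version of the coefficient $e_{t+1}/e_t$; replacing it by its limit changes the iterates by $o(\sqrt K)$.

Since $\|S\|\le C$ w.h.p., $\hat b^t$ is a Lipschitz function of $y$, with a constant depending only on $t$ and $\beta$. The noise therefore adds at most $C_tK/\sqrt\gamma$ to the squared error. For a suitable $t$ and large $\gamma_0$, Step 1 makes at most $\alpha K/3$ errors w.h.p. We include this in $\mathcal G$.

Each flip in Step 2 lowers $H_\zeta$ by at least $2N^{-1/2}$. On the event of Lemma 1(v), the descent stays in $\mathcal B$, where $H_\zeta$ varies by $O(K)$. It therefore ends in $\mathcal S$ after $O(K^{3/2})$ flips.

The weights in Step 3 lie between $v_k-T_0$ and $v_k$. By (11), every set leading to a word of $\mathcal S$ has weight at most $CU$. By (9), at most $e^{CL}$ sets have such a weight. So if $R\ge e^{CL}$, then on $\mathcal G$ the list contains all local minima of $H_\zeta$ in $\mathcal B$, apart from an event of probability $Ce^{-L}$. We take $L$ to be a large multiple of $\Lambda+1$, depending on $\eta$. This respects $L\le j_0$ when $\gamma_0$ is large, and it proves (a).

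By (8), Lemma 1(v) and Cauchy–Schwarz, we also have
$$\mathbb E\,1_{\mathcal G}\,\#\{\text{local minima in $\mathcal B$ missed by one replica}\}\le Ce^{C\Lambda-L/2}. \tag{18}$$

Next we control the weights. Let $Y=\ln(\Pi/P_\sigma)$, and let $\langle\cdot\rangle$ denote the average under $P_\sigma$. The entropy of a word is at least the sum of the entropies of its bits, each conditioned on all the others [19]. This says exactly that $\langle Y\rangle\ge0$. On $\mathcal G$, Jensen's inequality and Lemma 1(iii) give
$$\langle Y_+1_{\mathcal B}\rangle\le\ln\big(1+\Pi(\mathcal B)\big),\qquad\langle Y_+1_{\mathcal B^c}\rangle\le\sum_{x\notin\mathcal B}P_\sigma(x)\ln\frac1{P_\sigma(x)}=o(1). \tag{19}$$
Here $\Pi(\mathcal B)$ is the mean number of local minima of one replica in $\mathcal B$. By Lemma 3 with $d=0$ and Lemma 1(v), $\mathbb E1_{\mathcal G}\Pi(\mathcal B)\le Ce^{C\Lambda}$. Hence $\mathbb E1_{\mathcal G}\langle Y_-\rangle\le C(\Lambda+1)$.

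Put $\ln W=C(\Lambda+1)/\eta$ and $\mathcal T=\{x\in\mathcal B:P_\sigma(x)\le W\Pi(x)\}$. Markov's inequality gives $\mathbb E1_{\mathcal G}P_\sigma(\mathcal T^c)\le\eta+o(1)$.

Let $V$ be the sum of $P_\sigma/\Pi$ over the list of one replica, and let $V'$ be the part that comes from $\mathcal T$. Then $V'\le WR$ and, by (17), $\mathbb E_\zeta V'\le\mathbb E_\zeta V\le1$. Choose $L$ so that (18) is at most $\eta/W$. Then
$$\mathbb E\,1_{\mathcal G}(1-\mathbb E_\zeta V')\le2\eta+o(1).$$
For large $C_\eta$ we have $W/R^2\le\eta^2$. The average $\bar V$ over the $R^3$ replicas then satisfies $\mathbb E_\zeta|\bar V-1|\le\eta+2(1-\mathbb E_\zeta V')$.

Let $\hat P$ give mass $P_\sigma(x)/(R^3\Pi(x))$ to each listed entry $x$. Its total mass is $\bar V$, and $\mathbb E_\zeta\hat P\le P_\sigma$ pointwise. Step 4 samples from $\hat P/\bar V$, so
$$\|Q-P_\sigma\|_1\le\mathbb E_\zeta|\bar V-1|+1-\mathbb E_\zeta V\le\eta+3(1-\mathbb E_\zeta V').$$
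The mean distance is at most $7\eta+o(1)$. Rescaling $\eta$ proves (b).

If $\Lambda\to0$, then (8) and Lemma 1(v) give $\Pi(\mathcal B)\le1+o(1)$ w.h.p. By $\langle Y\rangle\ge0$ and (19), the relative entropy of $P_\sigma(\cdot\mid\mathcal B)$ with respect to $\Pi1_{\mathcal B}/\Pi(\mathcal B)$ is at most $\ln\Pi(\mathcal B)+o(1)$. Hence $\Pi(\mathcal B)\to1$, and Pinsker's inequality gives $\|P_\sigma-\Pi1_{\mathcal B}\|_1\to0$ in probability.

W.h.p. $\mathcal S$ has only one element, the endpoint of Step 2. This word is an exact local minimum, since further descent would also end in $\mathcal S$. Up to a vanishing mass, its law is therefore dominated by $\Pi1_{\mathcal B}$, whose total mass tends to one. This proves (c). ∎

The true noise level enters the algorithm only through the budget, and no prior estimate of it is needed. By Lemma 1(iv), the residual after Step 2 determines $\gamma$ to within $\pm1$, and so determines $\Lambda$ to within a constant factor. In the range of Theorem 2 and at fixed accuracy, the cost is polynomial for $\gamma\ge\ln K$ and subexponential whenever $\gamma\to\infty$. These bounds are uniform in the assumed noise level, however small it is.

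In summary, for Gaussian CDMA at sufficiently low noise, the solution space near the transmitted word fragments when $K\gamma e^{-\gamma}$ diverges. The same quantity gives the order of its typical entropy and of its diameter. For loads below $\beta_*$ it also bounds the logarithm of the number of replicas needed to recover the posterior by averaging over solutions. The results count modes, and they do not establish replica symmetry breaking of $P_\sigma$ or show that every sampler needs time $e^{c\Lambda}$. The constant $\gamma_0$ is not explicit. Binary spreading codes, higher noise levels and the exact constant in the typical entropy remain to be studied.
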